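# Reverse-KL Policy Distillation: The Price of a Smaller Approximation Factor

Claude

*Autonomous unpublished manuscript*

## Abstract

A student trained by reverse Kullback–Leibler (KL) distillation usually cannot represent its teacher, so it is compared with the best student in its class. The best known guarantee loses a factor $O(B)$ in this comparison, where $B$ is a moment parameter that can grow with the horizon. Can this factor be lowered, and at what cost in data? How much data does online distillation need when the teacher scores only the sampled actions?

We show that every approximation factor $C>1$ is attainable with full teacher feedback. For $C\le B+2$, the optimal estimation coefficient is $Ce^{\Lambda}$ with $\Lambda=BC/(C-1)^2$, up to a polynomial in $1+\Lambda$. One algorithm attains the whole curve without knowing $B$ or $C$, using only student rollouts. Teacher trajectories give the same curve. We also find the exact exponent under a likelihood-ratio bound. For online learning with action feedback, we prove an upper bound that matches the known lower bound up to a constant factor at constant confidence, for every horizon.

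## 1 Introduction

Reverse-KL distillation trains a student to avoid responses that its teacher finds unlikely. The loss is averaged over the student's own responses. A student may concentrate on responses that the teacher and the other students seldom produce, so much of its loss can be missing from the training data. This makes it hard to select a good student from a misspecified class.

Liu, Wei and Zimmert [LWZ26] formalized this problem. Let $L(\pi)$ be the sequence-level reverse KL of a student $\pi$, and let $L^\star$ be its minimum over a class $\Pi$. After $T$ episodes, the learner should return $\widehat\pi\in\Pi$ such that, with probability at least $1-\delta$,

$$L(\widehat\pi)\le C_{\rm app}L^\star+C_{\rm est}\frac{\log(|\Pi|/\delta)}{T}.\tag{1}$$

Their main theorem gives $C_{\rm app},C_{\rm est}=O(B)$ under a second-moment condition with parameter $B$. They also show that $C_{\rm est}=O(B)$ forces $C_{\rm app}=\Omega(B)$. Two questions remain. Their upper bound stays at order $BL^\star$ however large $T$ is, so it does not say what additional data can buy. For online learning with action feedback, they give only a lower bound.

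We determine the tradeoff between the two coefficients, including the constant in the exponent. The main theorem of [LWZ26] is the endpoint $C_{\rm app}=B+2$ of this tradeoff. Allowing $C_{\rm est}=O(B^2)$ lowers $C_{\rm app}$ to $O(B/\log B)$. A factor-two approximation costs $C_{\rm est}=e^{2B}$, up to a polynomial in $B$.

A single output satisfies all these guarantees at once. In particular,

$$L(\widehat\pi)\le\left[1+O\!\left(\sqrt{\frac B\lambda}+\frac B\lambda\right)\right]L^\star+O\!\left(\frac{B\log(|\Pi|/\delta)}T\right),\qquad \lambda=\log\!\left(e+\frac{TL^\star}{\log(|\Pi|/\delta)}\right).\tag{2}$$

The estimation term keeps its optimal order, and the factor on $L^\star>0$ tends to one as $T$ grows. We also supply the missing upper bound for online action feedback.

**Table 1.** Guarantees of the form (1).

| Data source | Feedback | Assumption | [LWZ26] | This paper |
|---|---|---|---|---|
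| Online / offline | Full | Second moment | $C_{\rm app},C_{\rm est}=O(B)$ | $C_{\rm app}=C$, $\;C_{\rm est}\approx Ce^{BC/(C-1)^2}$ |
| Online / offline | Full | Likelihood ratio | $C_{\rm app},C_{\rm est}=O(B_\infty)$ | $C_{\rm app}=C$, $\;C_{\rm est}\approx Ce^{B_\infty/C}$ |
| Offline | Action | Likelihood ratio | $C_{\rm app},C_{\rm est}=O(B_\infty)$ | $C_{\rm app}=C$, $\;C_{\rm est}\approx Ce^{B_\infty/C}$ |
| Online | Action | Likelihood ratio | $C_{\rm est}=\Omega\big(\frac{B_\infty m}{\log(em)}\big)$ | $C_{\rm app}=O(B_\infty)$, $\;C_{\rm est}=\Theta\big(\frac{B_\infty m}{\log(em)}\big)$ |

Here $\approx$ denotes upper and lower bounds that match up to a polynomial in one plus the exponent. The ranges are $1<C\le B+2$ and $1+1/B_\infty\le C\le B_\infty+2$. The last row is at constant confidence, with $m=\min\{|\mathcal A|,|\Pi|,e^{B_\infty}\}$.

**Related work.** The closest work is [LWZ26]. We use its model, its clipped loss increments and its equality-test method for lower bounds. Its lower-bound proof already contains a logarithmic tradeoff between the two coefficients, without the sharp constant or an algorithm attaining it. Yao, Dou and Liu [YDL26] bound the risk after one round of on-policy distillation in terms of a $\chi^2$ prefix shift. Offline oracle inequalities are known for Hellinger distance [RBHKF25] and forward KL [XYZ26]. Appendix A credits the other techniques we use.

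## 2 Problem formulation

**Notation.** Logarithms are natural, and $O$, $\Omega$, $\lesssim$ hide only numerical constants. We write $D_{\rm H}^2(P,Q)=\sum_z(\sqrt{P(z)}-\sqrt{Q(z)})^2$. The expectation $\mathbb E_t$ conditions on everything before the policy of round $t$ is drawn.

**Setting.** A reward-free Markov decision process has horizon $H$, discrete states and a discrete action set $\mathcal A$. A policy $\pi$ induces a law $P^\pi$ on trajectories $\tau=(s_1,a_1,\dots,s_H,a_H)$. The prefixes of $\tau$ are $\xi_h=(s_1,a_1,\dots,s_h)$ for $h\le H$, and $\xi_{H+1}=\tau$. The unknown dynamics cancel in any ratio of probabilities of the same prefix.

The class $\Pi$ contains $N\ge2$ candidates. The teacher $\pi^\star$ has law $P^\star$ and need not lie in $\Pi$. For a candidate $\pi$, put

$$k_h=\mathrm{KL}\big(\pi_h(\cdot\mid s_h)\,\|\,\pi_h^\star(\cdot\mid s_h)\big),\qquad K_h=\sum_{i\le h}k_i,\qquad L(\pi)=\mathrm{KL}(P^\pi\|P^\star)=\mathbb E_{P^\pi}K_H.$$

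We omit the argument $\pi$ when it is clear.

**Observation models.** An *online* learner executes an adaptively chosen member of $\Pi$ in each episode. An *offline* learner receives independent teacher trajectories. At each visited state, *full feedback* gives $\pi_h^\star(\cdot\mid s_h)$, and *action feedback* gives only $\pi_h^\star(a_h\mid s_h)$.

**Boundedness assumptions.** We use the two conditions of [LWZ26].

**Assumption 2.1 (Relative second moment).** For some $B\ge1$, every candidate satisfies $\mathbb E_{P^\pi}K_H^2\le BL(\pi)<\infty$.

**Assumption 2.2 (Likelihood ratio).** For some $B_\infty>1$, every candidate satisfies $P^\pi(\tau)\le e^{B_\infty}P^\star(\tau)$ for all $\tau$.

The first implies $L(\pi)\le B$ by Jensen's inequality. The second implies $L(\pi)\le B_\infty$.

**Approximation error and estimation error.** We fix $C_{\rm app}=C$ in (1) and seek the least $C_{\rm est}$. Call $(C,\Lambda)$ *admissible* if

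$$\begin{aligned}&C>1,&&\Lambda=\frac{BC}{(C-1)^2}&&\text{under Assumption 2.1, or}\\&C\ge1+\frac1{B_\infty},&&\Lambda=\frac{B_\infty}{C}&&\text{under Assumption 2.2.}\end{aligned}$$

## 3 Online learning from student trajectories

We first define a sequence of truncated risks that approximate $L$ increasingly well. We then show how student rollouts can estimate each of them for all candidates at once.

### 3.1 Truncating the risk at several levels

The online algorithm of [LWZ26] caps importance weights and accumulated losses at one. To get a smaller approximation factor, we must also count losses at prefixes that a candidate visits much more often than the teacher.

For an integer *level* $j\ge8$, set $c=4j^2$ and $\eta_j=1/(2j^2)$. For a candidate $\pi$, define

$$I_h=\mathbf 1\{P^\pi(\xi_i)\le e^jP^\star(\xi_i)\text{ for all }i\le h\},\qquad e_h=\min\{c,K_h\}-\min\{c,K_{h-1}\},$$

$$L_j(\pi)=\mathbb E_{P^\pi}\sum_{h=1}^HI_he_h.$$

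The increments $e_h$ are nonnegative and sum to at most $c$.

**Lemma 3.1 (Truncated risk).** Under either assumption, $\frac14D_{\rm H}^2(P^\pi,P^\star)\le L_j(\pi)\le L(\pi)$. If $(C,\Lambda)$ is admissible and $j\ge\Lambda+3$, then

$$L(\pi)\le C(1-2\eta_j)L_j(\pi).\tag{3}$$

The reason is that moving probability mass $z$ beyond likelihood ratio $e^j$ costs about $jz$ in KL. This cost is incurred before the truncation, so $L_j$ records it.

### 3.2 Covering every candidate

Drawing a candidate from positive weights $w$ produces a trajectory with law $Q=\sum_\pi w(\pi)P^\pi$. For a threshold $R$, define

$$r_h=\frac{P^\pi(\xi_h)}{Q(\xi_h)},\qquad J_h=\mathbf 1\{P^\star(\xi_i)\le RQ(\xi_i)\text{ for all }i\le h\},\qquad \mathcal E_h=\{a:P^\star(\xi_h,a)>RQ(\xi_h,a)\},$$

with $0/0=0$. Note that $J_1=1$. We call $\xi_{h+1}$ an *exit* if $J_h=1$ and $J_{h+1}=0$. At an exit, the rollouts stop covering the teacher. Full feedback lets us compute two scores for every candidate:

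$$\widehat v(\pi)=\sum_{h=1}^Hr_hI_hJ_he_h,\qquad \widehat q(\pi)=\sum_{h=1}^Hr_hI_hJ_h\,\pi_h(\mathcal E_h\mid s_h).\tag{4}$$

The first estimates the covered part of $L_j(\pi)$. The second estimates the probability that $\pi$ takes an exit before it is truncated. Our update increases the weight of candidates whose exit probability is large compared with their covered loss.

### 3.3 Online learning at every approximation factor

At level $j$, set

$$\beta=48j^4,\qquad R=64\beta,\qquad M=Re^j,\qquad\gamma=\frac1{2M\beta}.$$

We use Catoni's function $\chi(x)=\operatorname{sign}(x)\log(1+|x|+x^2/2)$.

> **Algorithm 1: Online learning with multilevel truncation**
>
> Input: $\Pi$, $T$, $\delta$.
>
> 1. For each level $j\ge8$ with $n=\lfloor T/j^2\rfloor\ge1$:
>    - Let $w_1$ be uniform on $\Pi$.
>    - For $t=1,\dots,n$, execute $\pi_t\sim w_t$, compute (4) with $w=w_t$, and update
>      $$w_{t+1}(\pi)\propto w_t(\pi)\exp\chi\big(\gamma[\beta\widehat q_t(\pi)-\widehat v_t(\pi)]\big).$$
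>    - Set $\widehat L_j(\pi)=\frac1{\gamma n}\sum_t\chi(\gamma\widehat v_t(\pi))$ and $\epsilon_j=\frac{2\log(4j^2N/\delta)}{\gamma n}$.
> 2. Return a minimizer of $\underline L(\pi)=\max_j\dfrac{\widehat L_j(\pi)-\epsilon_j}{1+\eta_j}$. If no level was run, return any candidate.

Since $\sum_{j\ge8}j^{-2}<1$, the algorithm uses at most $T$ episodes.

**Proposition 3.2 (Uniform evaluation).** Under either assumption, with probability at least $1-\delta$, every candidate and every level that is run satisfy

$$|\widehat L_j(\pi)-L_j(\pi)|\le\eta_jL_j(\pi)+\epsilon_j.\tag{5}$$

**Theorem 3.3 (Online full-feedback guarantee).** Under Assumption 2.1 or 2.2, with probability at least $1-\delta$, the output of Algorithm 1 satisfies, simultaneously for all admissible $(C,\Lambda)$,

$$L(\widehat\pi)\le CL^\star+O\!\left(C(1+\Lambda)^{11}e^{\Lambda}\,\frac{\log(N/\delta)}T\right).\tag{6}$$

Under Assumption 2.1, the choice $C=B+2$ has $\Lambda<1$ and recovers the bound of [LWZ26, Theorem 3.2]. Optimizing over $C$ gives more.

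**Corollary 3.4.** Under Assumption 2.1, Algorithm 1 satisfies (2) with probability at least $1-\delta$.

The exponent in (6) cannot be improved.

**Theorem 3.5 (Optimality of the exponent).** Fix one of the two assumptions and an admissible pair with $C\le B+2$ or $C\le B_\infty+2$, respectively. Consider a learner with output in $\Pi$, in any of the four observation models. Suppose it satisfies (1) with $C_{\rm app}=C$ and $\delta=1/8$, for all sufficiently large $T$ and all instances obeying the assumption. Then

$$C_{\rm est}\gtrsim C(1+\Lambda)^{-4}e^{\Lambda}.$$

*Proof sketch of Theorem 3.3.* Averaged over $\pi\sim w_t$, the exit probability is at most that of the rollout law itself. This is $O(1/R)$ times the average truncated risk. The total unnormalized weight is therefore a supermartingale, and no candidate can accumulate a large exit probability without also accumulating covered loss. This gives (5). It follows that $\underline L\le L$, so $\underline L(\widehat\pi)\le L^\star$. Hence $L_j(\widehat\pi)$ is at most about $L^\star+2\epsilon_j$ at every level, and (3) finishes the argument. Complete proofs are in Appendices B.1–B.4.

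### 3.4 The optimal rate with action feedback

With action feedback, the learner sees neither $k_h$ nor $\mathcal E_h$. It can still compute $Y_h=J_hP^\star(\xi_h)/Q(\xi_h)\in[0,R]$ along its own trajectory. The expected decrease of $Y_h$ is exactly the teacher mass that takes an exit. This lets us measure that mass even when the responsible actions are not sampled.

We treat two cases:

- **(i)** $m=\min\{|\mathcal A|,N\}$, with no boundedness assumption.
- **(ii)** $m=e^{B_\infty}\le\min\{|\mathcal A|,N\}$, under Assumption 2.2.

In this subsection, set

$$R=256\sqrt m,\qquad M=1024m,\qquad\gamma=10^{-4}\log(em)/M.$$

For each candidate, let $\mathcal G_h=\{a:P^\pi(\xi_h,a)>MQ(\xi_h,a)\}$. This set does not depend on the teacher. Define

$$\widehat\ell(\pi)=Y_{H+1}\frac{P^\star(\tau)-P^\pi(\tau)}{P^\star(\tau)+P^\pi(\tau)},\qquad \widehat u(\pi)=\sum_{h=1}^H(J_h-J_{h+1})\,r_{h+1}\mathbf 1\{r_{h+1}\le M\},$$

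$$\widehat g(\pi)=\begin{cases}\sum_{h=1}^H\mathbf 1\{\mathcal G_h\ne\emptyset\}(Y_h-Y_{h+1})&\text{in case (i)},\\[4pt] \sum_{h=1}^Hr_h\mathbf 1\{\max_{i\le h}r_i\le4R\}\,\pi_h(\mathcal G_h\mid s_h)&\text{in case (ii)}.\end{cases}$$

The loss $\widehat\ell$ ignores any agreement between $\pi$ and the teacher after an exit. The bonuses $\widehat u$ and $\widehat g$ compensate for this.

> **Algorithm 2: Online learning with action feedback**
>
> 1. Let $w_1$ be uniform on $\Pi$.
> 2. For $t=1,\dots,T$, execute $\pi_t\sim w_t$, compute the three scores with $w=w_t$, and update $w_{t+1}(\pi)\propto w_t(\pi)e^{G_t(\pi)}$, where
>    $$G_t=\tfrac12\chi\big(\gamma[2\widehat g_t-\widehat\ell_t]\big)+\gamma\widehat u_t.$$
> 3. Return a minimizer of $\sum_t\chi(\gamma\widehat\ell_t(\pi))$.

**Theorem 3.6 (Online action-feedback guarantee).** In either case, with probability at least $1-\delta$,

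$$D_{\rm H}^2(P^{\widehat\pi},P^\star)\lesssim\min_{\pi\in\Pi}D_{\rm H}^2(P^\pi,P^\star)+\frac mT\left(\frac{\log N}{\log(em)}+\log\frac1\delta\right).\tag{7}$$

Under Assumption 2.2, the choice $m=\min\{|\mathcal A|,N,e^{B_\infty}\}$ therefore gives

$$L(\widehat\pi)\lesssim B_\infty L^\star+\frac{B_\infty m}T\left(\frac{\log N}{\log(em)}+\log\frac1\delta\right).\tag{8}$$

The detailed form of [LWZ26, Theorem 3.5] states that every online action-feedback learner has a realizable instance satisfying Assumption 2.2 on which, with probability at least $1/4$,

$$L(\widehat\pi)\gtrsim B_\infty\min\Big\{1,\frac{m\log N}{T\log(em)}\Big\}.$$

Since $L\le B_\infty$ always holds, (8) is minimax optimal in the realizable setting for fixed $\delta<1/4$, including the logarithmic factor. The proof is in Appendix B.5.

## 4 Offline learning from teacher trajectories

Teacher trajectories already cover every prefix counted by $L_j$, so no exploration is needed. We keep the sample split, the estimates and the selection rule of Algorithm 1, and change only the score $\widehat v$. The proofs are in Appendix C.

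### 4.1 Offline learning with full feedback

Use $\widehat v(\pi)=\sum_{h=1}^H\frac{P^\pi(\xi_h)}{P^\star(\xi_h)}I_he_h$.

**Theorem 4.1.** This estimator satisfies the conclusions of Theorem 3.3 and Corollary 3.4 under the same assumptions.

### 4.2 Offline learning with action feedback

Let $\phi(x)=x\log x-x+1$ and $y=\min\{e^j,P^\pi(\tau)/P^\star(\tau)\}$. Use $\widehat v(\pi)=\phi(y)-j(y-1)$.

**Theorem 4.2.** Under Assumption 2.2, with probability at least $1-\delta$, this estimator satisfies (6) with $\Lambda=B_\infty/C$, simultaneously for all $C\ge1+1/B_\infty$.

By Theorem 3.5, both offline exponents are optimal.

## 5 Conclusion

The approximation factor in reverse-KL distillation can be lowered at an exponential cost in data, and we have identified the exponent. With full feedback, it is the same for student and teacher trajectories. Online action feedback multiplies the optimal estimation rate by $\Theta(m/\log(em))$, with no further dependence on the horizon.

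We have not determined the polynomial factor in $\Lambda$, or the full tradeoff for online action feedback. Our lower bound concerns outputs in $\Pi$. Our algorithms enumerate $\Pi$, as do those of [LWZ26]. Unlike their algorithms, Algorithm 1 takes $\delta$ as an input.

## Appendix A. Related work

**Importance sampling.** Chatterjee and Diaconis [CD18] show that importance sampling needs a sample size roughly exponential in a KL divergence. The same effect underlies our tradeoff. Bounding the mass above likelihood ratio $e^j$ by $\mathrm{KL}/(j-1)$ is standard in work on coverage [CHG+25].

**Exploration.** Mixture importance weights come from Exp4 [ACFS02]; see [ECMR24] for bounds that adapt to the overlap between policies. Bonuses for poorly explored choices appear in Exp3.P [ACFS02]. Covering each policy to a degree that depends on its loss resembles [AHK+14], and policy covers for MDPs are studied in [AFK24]. The rate $k\log_kN$ is known for realizable prediction with $N$ deterministic experts, $k$ labels and bandit feedback [FHMM24]. Theorem 3.6 obtains this rate for stochastic policies, arbitrary horizons and misspecified classes.

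**Robust estimation.** The function $\chi$ is from [Cat12]. The bounded statistic in $\widehat\ell$ comes from robust Hellinger testing [Sur21] and is related to ρ-estimation [BBS17]. Selection across levels is in the spirit of Lepski's method. Lemma D.2 is the classical energy inequality for increasing processes.

## Appendix B. Online learning

Within a round, an overline denotes an average over $\pi\sim w_t$. We write $F=\{J_{H+1}=0\}$ for the set of trajectories that pass through an exit. Lemma D.1 and convexity of $D_{\rm H}^2$ give

$$RQ(F)\le P^\star(F)\le4D_{\rm H}^2(Q,P^\star)\le4\sum_\pi w_t(\pi)D_{\rm H}^2(P^\pi,P^\star).\tag{9}$$

### B.1 Proof of Lemma 3.1

Fix $\pi$ and write $P=P^\pi$. The bound $L_j\le L$ follows from $e_h\le k_h$.

*Stopping.* Let $\sigma$ be the first $h\le H$ with $I_h=0$ or $K_h>c$, and let $\sigma=H+1$ if there is none. Partition the possible values of $\xi_\sigma$ into three sets:

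- $\mathcal X_0$, where $\sigma=H+1$;
- $\mathcal X_1$, where $\sigma\le H$ and $I_\sigma=0$;
- $\mathcal X_2$, where $\sigma\le H$ and $I_\sigma=1$.

Both $P$ and $P^\star$ sum to one over their union $\mathcal X$. For a prefix $\xi$, put

$$D(\xi)=P(\xi)\log\frac{P(\xi)}{P^\star(\xi)}-P(\xi)+P^\star(\xi)\ \ge\ \big(\sqrt{P(\xi)}-\sqrt{P^\star(\xi)}\big)^2.$$

In particular, $P^\star(\xi)\le2P(\xi)+2D(\xi)$. The event $\{h<\sigma\}$ is determined by $\xi_h$, and $I_he_h=k_h$ on it. The chain rule thus gives

$$\sum_{\xi\in\mathcal X}D(\xi)=\mathbb E_P\log\frac{P(\xi_\sigma)}{P^\star(\xi_\sigma)}=\mathbb E_P\sum_{h<\sigma}k_h\le L_j.\tag{10}$$

On $\mathcal X_1$ we have $D\ge(j-1)P+P^\star$. On trajectories through $\mathcal X_2$ we have $\sum_hI_he_h=c$. Hence

$$z:=P(\sigma\le H)\le\frac{L_j}{j-1}+\frac{L_j}c\le\frac{L_j}{j-2}.\tag{11}$$

*Hellinger distance.* A trajectory in $\mathcal X_0$ contributes at most $D$ to $D_{\rm H}^2(P,P^\star)$. The continuations of any other $\xi\in\mathcal X$ contribute at most $P(\xi)+P^\star(\xi)\le3P(\xi)+2D(\xi)$. Therefore $D_{\rm H}^2(P,P^\star)\le2L_j+3z\le4L_j$.

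*Under Assumption 2.1.* When $\sigma=H+1$, we have $\sum_hI_he_h=K_H$. By Cauchy–Schwarz and the AM–GM inequality,

$$L-L_j\le\mathbb E_P[K_H\mathbf 1\{\sigma\le H\}]\le\sqrt{BLz}\le\frac{C-1}{2C}L+\frac{(C-1)\Lambda}2z.$$

Put $\alpha=(C-1)/(C+1)$. Rearranging, and then using (11) and $\Lambda\le j-3$, gives

$$L\le C\big[(1-\alpha)L_j+\alpha\Lambda z\big]\le C(1-\alpha/j)L_j.$$

The definition of $\Lambda$ and $B\ge1$ give

$$\alpha^2=\frac B{B+4\Lambda}\ge\frac1{1+4\Lambda}.\tag{12}$$

Thus $\alpha\ge1/(2\sqrt j)\ge1/j$, which proves (3).

*Under Assumption 2.2.* Write $b=B_\infty=C\Lambda$. Let $U(\xi)$ be the sum of $D(\tau)$ over the trajectories extending $\xi$. Then $L=\sum_{\mathcal X}U$ and $U\le(b-1)P+P^\star$.

On $\mathcal X_0\cup\mathcal X_1$, it follows that $U\le\kappa D$, where $\kappa=\max\{1,(b-1)/(j-1)\}$. On $\mathcal X_2$, the inequality $\log x\le\log c-1+x/c$ gives

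$$U-D\le bP+P\log(P^\star/P)\le(b+\log c-1)P+P^\star/c\le(b+\log c)P+2D/c.$$

By (10) and $P(\mathcal X_2)\le L_j/c$,

$$L\le\Big(\kappa+\frac{b+\log c+2}c\Big)L_j.$$

Since $b\le Cj$ and $\log c+2\le j$, the fraction is at most $C/(2j)$.

To bound $\kappa$, note first that $(b-1)/(j-1)\le C(j-3)/(j-1)\le C(1-1/j)$. Admissibility also gives $C(C-1)\ge1/\Lambda\ge j/(j-1)^2$, so $C\ge j/(j-1)$. Consequently

$$\kappa\le C(1-1/j).\tag{13}$$

Thus $L\le C(1-\frac1{2j})L_j$, which implies (3). ∎

### B.2 Proof of Proposition 3.2

Fix a level. Write $v_t=\mathbb E_t\widehat v_t$ and $q_t=\mathbb E_t\widehat q_t$.

*Moments.* The weights are positive, so $P^\pi\ll Q$. A change of measure gives

$$v_t=\mathbb E_{P^\pi}\sum_hI_hJ_he_h,\qquad q_t=P^\pi(\exists h:\ I_hJ_h=1,\ J_{h+1}=0)\le P^\pi(F).$$

Both $I_h$ and $J_h$ are nonincreasing in $h$. If $I_h(1-J_h)=1$ for some $h$, the event defining $q_t$ therefore occurs. Hence

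$$0\le L_j-v_t\le cq_t.\tag{14}$$

Since $r_hI_hJ_h\le M$, we have $0\le\widehat v_t\le Mc$ and $\mathbb E_t\widehat v_t^2\le Mcv_t$.

Given $\xi_h$, the expected sum of the terms of $\widehat q_t$ from step $h$ onward equals $r_hI_hJ_h$ times a conditional probability under $P^\pi$. It is thus at most $M$, and Lemma D.2 gives $\mathbb E_t\widehat q_t^2\le2Mq_t$. For $X_t=\gamma(\beta\widehat q_t-\widehat v_t)$, we obtain

$$\mathbb E_tX_t^2\le\gamma^2(2M\beta^2q_t+Mcv_t)\le\gamma(\beta q_t+v_t).\tag{15}$$

*Coverage on average.* By (9), Lemma 3.1 and (14),

$$\overline q_t\le Q(F)\le\frac{16}R\,\overline{L_j}\le\frac{\overline v_t+c\,\overline q_t}{4\beta}.$$

As $c\le\beta$, this gives $3\beta\overline q_t\le\overline v_t$. Using $e^{\chi(x)}\le1+x+x^2/2$ and (15),

$$\sum_\pi w_t(\pi)\,\mathbb E_te^{\chi(X_t(\pi))}\le1+\tfrac\gamma2\big(3\beta\overline q_t-\overline v_t\big)\le1.$$

*Coverage of each candidate.* Put $\iota=\log(4j^2N/\delta)$. Apply Lemma D.4 with failure probability $\delta/(4j^2)$. For every candidate, apply the lower tail of Lemma D.3 to $X_t$ and both tails to $\gamma\widehat v_t$, each with failure probability $\delta/(4j^2N)$. All these bounds hold together with probability at least $1-\delta/j^2$.

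On this event, every candidate satisfies

$$\frac\gamma2\sum_t(\beta q_t-3v_t)\le\sum_t\Big(\mathbb E_tX_t-\tfrac12\mathbb E_tX_t^2\Big)\le\sum_t\chi(X_t)+\iota\le2\iota.$$

Since $v_t\le L_j$, $3c/\beta=\eta_j/2$ and $4c\le\beta$, it follows that

$$\frac cn\sum_tq_t\le\frac{\eta_j}2L_j+\frac\iota{\gamma n}.$$

The two tails for $\gamma\widehat v_t$ give

$$\Big|\widehat L_j-\frac1n\sum_tv_t\Big|\le\frac{\gamma Mc}2L_j+\frac\iota{\gamma n}\le\frac{\eta_j}2L_j+\frac\iota{\gamma n}.$$

Together with (14), these bounds prove (5). A union bound over the levels completes the proof. ∎

### B.3 Proofs of Theorem 3.3 and Corollary 3.4

*Proof of Theorem 3.3.* Work on the event (5). There $\underline L(\pi)\le\max_jL_j(\pi)\le L(\pi)$ for every $\pi$, so $\underline L(\widehat\pi)\le L^\star$. At every level that is run,

$$(1-\eta_j)L_j(\widehat\pi)\le\widehat L_j(\widehat\pi)+\epsilon_j\le(1+\eta_j)L^\star+2\epsilon_j.$$

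Given an admissible pair, take $j=\max\{8,\lceil\Lambda\rceil+3\}$. If $T\ge j^2$, this level is run. Since $(1-2\eta_j)(1+\eta_j)\le1-\eta_j$, inequality (3) gives

$$L(\widehat\pi)\le CL^\star+2C\epsilon_j.$$

Here $1/\gamma\lesssim j^8e^j$, $n\ge T/(2j^2)$ and $\log(4j^2N/\delta)\lesssim j\log(N/\delta)$. Thus $\epsilon_j\lesssim j^{11}e^j\log(N/\delta)/T$, which proves (6).

Suppose instead that $T<j^2$. Every candidate has risk at most $B\le C\Lambda$ or $B_\infty=C\Lambda$, respectively. This is at most $Cj^3/T$, so (6) again holds. ∎

*Proof of Corollary 3.4.* Choose $C$ so that $\Lambda=\lambda/2$. Solving the quadratic gives $C-1\le\sqrt{B/\Lambda}+B/\Lambda$. In particular $C\lesssim B$, because $\lambda\ge1$. Since $(1+\Lambda)^{11}e^\Lambda\lesssim e^\lambda/\lambda$, the last term of (6) is at most a constant times

$$\frac B\lambda\,e^\lambda\,\frac{\log(N/\delta)}T=\frac B\lambda\Big(L^\star+\frac{e\log(N/\delta)}T\Big).$$

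This proves (2). ∎

### B.4 Proof of Theorem 3.5

It suffices to consider full feedback.

*The case $\Lambda\le6$.* We use the two-point instance of [LWZ26]. Let $b$ denote $B$ or $B_\infty$, and take $H=1$. With probability $1/(2T)$, the initial state is one where two candidates have action probabilities proportional to $(e^b,1)$ and $(1,e^b)$. They agree elsewhere, and the teacher is one of them. The chosen assumption holds, and the wrong candidate has risk $b\tanh(b/2)/(2T)$.

The informative state is never seen with probability at least $1/2$. For one of the two teachers, the learner therefore errs with probability at least $1/4$. Hence $C_{\rm est}\gtrsim b\ge C/3$, as required.

*MDP and policy class for $\Lambda>6$.* Put $k=\lfloor e^{\Lambda-4}\rfloor\ge7$ and $\lambda=\log k\in[1,\Lambda-4]$. Take $T\ge k$ and $\rho=k/(4T)$. The horizon is two, and the actions are $0,1,\dots,k$.

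The initial state is $s$ with probability $\rho$, and otherwise it is an absorbing idle state. From $s$, action $i\ge1$ leads to a state $s^{(i)}$, and action $0$ leads to the idle state.

Let $p\in(0,1]$ and $d>0$ be parameters. All policies put their mass on action $0$, except as follows:

- Candidate $\pi_i$, for $1\le i\le k$, plays $i$ at $s$ with probability $p$.
- Teacher $\theta\in\{1,\dots,k\}$ plays each $i\ge1$ at $s$ with probability $p/k$.
- At $s^{(i)}$ with $i\ne\theta$, this teacher plays action $1$ with probability $1-e^{-d}$.

The chain rule gives $L^\star=L(\pi_\theta)=\rho p\lambda$ and $L(\pi_i)=\rho p(\lambda+d)$ for $i\ne\theta$.

*Boundedness and risk gap.* Under Assumption 2.1, take $p=1/(2\Lambda^2)$ and $d=(C-1)(\lambda+1)$. For $\pi_\theta$, the ratio $\mathbb EK_H^2/L$ equals $p\lambda\le1$. For $i\ne\theta$, we use $\lambda+d\ge C\lambda$ to get

$$\frac{\mathbb EK_H^2}L=\frac{d^2+p\lambda(\lambda+2d)}{\lambda+d}\le\frac{(C-1)^2(\lambda+1)^2}{C\lambda}+2p\lambda\le\frac{B(\lambda+3)}\Lambda+\frac1\Lambda\le B.$$

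The assumption therefore holds. By (12), $L(\pi_i)-CL^\star=\rho p(C-1)\gtrsim\rho C\Lambda^{-3}$.

Under Assumption 2.2, take $p=1$ and $d=B_\infty-\lambda$. Every likelihood ratio is at most $ke^d=e^{B_\infty}$, and $L(\pi_i)-CL^\star=\rho C(\Lambda-\lambda)\ge\rho C$.

*Identification error.* Draw $\theta$ uniformly. The teacher's first-step distribution does not depend on $\theta$. With either data source, an episode starting at $s$ can thus be simulated from at most one test of the form "is $i=\theta$?". The other episodes carry no information.

Condition on the initial states and all auxiliary randomness, and let $n$ be the number of starts at $s$. When all answers are negative, the learner's tests and output form a fixed list of at most $n+1$ indices. The learner can succeed only if $\theta$ is on this list. Its success probability is therefore at most $(\rho T+1)/k\le1/2$.

For some teacher, a wrong output thus has probability at least $1/2$. This event intersects the event on which (1) holds, so

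$$C_{\rm est}\gtrsim\frac{T\rho C}{\Lambda^3\log(8k)}\gtrsim\frac{Ce^\Lambda}{\Lambda^4}.\qquad∎$$

### B.5 Proof of Theorem 3.6

We use the parameters of Section 3.4. Define

$$\Delta(\pi)=\frac12\sum_\tau\frac{(P^\pi(\tau)-P^\star(\tau))^2}{P^\pi(\tau)+P^\star(\tau)},\qquad\text{so that}\qquad \Delta(\pi)\le D_{\rm H}^2(P^\pi,P^\star)\le2\Delta(\pi).$$

Put $\mathsf H=D_{\rm H}^2(Q,P^\star)$. By (9),

$$RQ(F)\le P^\star(F)\le4\mathsf H\le8\overline\Delta.\tag{16}$$

**Lemma B.1 (Score moments).** In each round, with expectations under $Q$, every candidate satisfies:

- **(a)** $|\mathbb E\widehat\ell-\Delta|\le P^\star(F)$ and $\mathbb E\widehat\ell^{\,2}\le2R\Delta$.
- **(b)** $\overline{\mathbb E\widehat u}\le8\overline\Delta/R$ and $\mathbb E\widehat u^2\le16M(\Delta+\overline\Delta)$.
- **(c)** $\overline{\mathbb E\widehat g}\le\overline\Delta/128$ and $\mathbb E\widehat g^2\le128R(\Delta+\overline\Delta)$.
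- **(d)** $\mathbb E[2\widehat g+2\widehat u-\widehat\ell\,]\ge P^\star(F)-5\Delta$.

*Proof of (a).* Let $f=(P^\star-P^\pi)/(P^\star+P^\pi)\in[-1,1]$. Then $\mathbb E_{P^\star}f=\Delta$ and $\mathbb E_{P^\star}f^2\le2\Delta$. The claims follow from $\mathbb E\widehat\ell=\mathbb E_{P^\star}[f\mathbf 1_{F^c}]$ and $Y_{H+1}\le R$.

For later use, note that $P^\star(1-f)\le2\min\{P^\pi,P^\star\}$. Summing over the continuations of each exit gives

$$\mathbb E\widehat\ell\le\Delta-P^\star(F)+2\sum_{\text{exits }\xi}\min\{P^\pi(\xi),P^\star(\xi)\}.\tag{17}$$

*Proof of (b).* Call an exit $\xi$ *moderate* for $\pi$ if $P^\pi(\xi)\le MQ(\xi)$, and *steep* otherwise. Then $0\le\widehat u\le M$, and $\mathbb E\widehat u$ is the $P^\pi$-mass of the moderate exits. In particular, $\mathbb E\widehat u\le P^\pi(F)$. The average of $P^\pi(F)$ is $Q(F)\le8\overline\Delta/R$. For each candidate,

$$P^\pi(F)\le2P^\star(F)+2D_{\rm H}^2(P^\pi,P^\star)\le16(\Delta+\overline\Delta).$$

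*Proof of (c) and (d) in case (i).* Put $S_h=\mathbf 1\{\mathcal G_h\ne\emptyset\}$, which is a function of $\xi_h$. A change of measure gives

$$\mathbb E[Y_h-Y_{h+1}\mid\xi_h]=Y_h\,\pi_h^\star(\mathcal E_h\mid s_h)=:Z_h\ge0.$$

Thus $\mathbb E\widehat g$ is the $P^\star$-mass of the exits $\xi_{h+1}$ with $S_h=1$. These include all steep exits. The sum in (17) is therefore at most $\mathbb E\widehat u+\mathbb E\widehat g$, which proves (d).

Fix a prefix $\xi_h$. By Markov's inequality, each action belongs to $\mathcal G_h$ for a set of candidates of weight at most $1/M$. Hence $\overline{S_h}\le|\mathcal A|/M$. Also, $S_h=1$ forces $w(\pi)<1/M$, because $Q\ge w(\pi)P^\pi$. Hence $\overline{S_h}\le N/M$. It follows that

$$\overline{\mathbb E\widehat g}\le\frac mMP^\star(F)\le\frac{\overline\Delta}{128}.$$

For the second moment, put $Z=\sum_hZ_h$. We have $\mathbb EZ=P^\star(F)$ and $\mathbb E[\sum_{i\ge h}Z_i\mid\xi_h]\le Y_h\le R$. Lemma D.2 and (16) give $\mathbb EZ^2\le8R\mathsf H$. Moreover,

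$$\mathbb E(Y_{H+1}-1)^2\le Q(F)+(\sqrt R+1)^2\mathsf H\le3R\mathsf H.$$

The variables $\zeta_h=Y_{h+1}-Y_h+Z_h$ are martingale differences with sum $Y_{H+1}-1+Z$. By orthogonality, $\mathbb E(\sum_hS_h\zeta_h)^2\le\mathbb E(\sum_h\zeta_h)^2$. Since $\widehat g=\sum_hS_hZ_h-\sum_hS_h\zeta_h$,

$$\mathbb E\widehat g^2\le2\mathbb EZ^2+2\mathbb E(Y_{H+1}-1+Z)^2\le60R\mathsf H\le120R\overline\Delta.$$

*Proof of (c) and (d) in case (ii).* Put $A_h=\mathbf 1\{\max_{i\le h}r_i\le4R\}$. Since $M\ge4R$, the events $\{A_h=1,\ a_h\in\mathcal G_h\}$ are disjoint for different $h$. Let $E_\pi$ be their union. Then $\mathbb E\widehat g=P^\pi(E_\pi)$. As for $\widehat q$ in Appendix B.2, Lemma D.2 gives $\mathbb E\widehat g^2\le8R\,\mathbb E\widehat g$. By Lemma D.1 and the triangle inequality,

$$P^\pi(E_\pi)\le4D_{\rm H}^2(P^\pi,Q)\le16(\Delta+\overline\Delta).$$

Summing Assumption 2.2 over continuations gives $P^\pi(\xi)\le mP^\star(\xi)$ for every prefix. Thus every $E_\pi$ lies in $F'=\{\exists h:P^\star(\xi_h)>1024\,Q(\xi_h)\}$. Lemma D.1 yields $\overline{\mathbb E\widehat g}\le Q(F')\le\mathsf H/256\le\overline\Delta/128$. This proves (c).

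The steep exits $\xi_{h+1}$ with $A_h=1$ have total $P^\pi$-mass at most $\mathbb E\widehat g$. An exit with $A_h=0$ has an earlier prefix on which $P^\pi>4RQ\ge4P^\star$. By Lemma D.1, such exits have total $P^\star$-mass at most $D_{\rm H}^2(P^\pi,P^\star)\le2\Delta$. The sum in (17) is therefore at most $\mathbb E\widehat u+\mathbb E\widehat g+2\Delta$, which proves (d). ∎

We now prove the theorem. Let $\pi^\dagger$ minimize $\Delta$, with value $\Delta^\dagger$. Put $\delta'=\delta/5$ and $X_t=2\widehat g_t-\widehat\ell_t$. Write $F_t$ and $\overline\Delta_t$ for the quantities in round $t$.

*Growth of the total weight.* Since $\log(em)\le2\sqrt m$, we have $\gamma R\le10^{-4}/2$. By (a) and (c),

$$\gamma\,\mathbb E_tX_t^2\le1028\,\gamma R(\Delta+\overline\Delta_t)\le\tfrac1{16}(\Delta+\overline\Delta_t).\tag{18}$$

Also $e^{2\gamma M}\le2\sqrt m$, so $e^{2\gamma\widehat u_t}\le1+4\gamma\sqrt m\,\widehat u_t$. By convexity,

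$$e^{G_t}\le\tfrac12e^{\chi(\gamma X_t)}+\tfrac12e^{2\gamma\widehat u_t}\le1+\frac\gamma2\Big(X_t+\frac\gamma2X_t^2+4\sqrt m\,\widehat u_t\Big).$$

Averaging and using (a)–(c) and (18),

$$\overline{\mathbb E_te^{G_t}}\le1+\frac\gamma2\Big[P^\star(F_t)-\Big(1-\frac1{64}-\frac1{16}-\frac18\Big)\overline\Delta_t\Big].$$

By Lemma D.4, with probability at least $1-\delta'$,

$$\frac2\gamma\sum_tG_t(\pi^\dagger)\le\sum_t\Big[P^\star(F_t)-\frac34\overline\Delta_t\Big]+\frac2\gamma\log\frac N{\delta'}.\tag{19}$$

*Growth of the comparator's weight.* Apply the lower tail of Lemma D.3 to $\gamma X_t(\pi^\dagger)$ and to $\widehat u_t(\pi^\dagger)/(256M)$. Use (18), (b), and $\chi(x)\le x$ for $x\ge0$. With probability at least $1-2\delta'$, the scores of $\pi^\dagger$ satisfy

$$\frac1\gamma\sum_t\chi(\gamma X_t)\ge\sum_t\Big[\mathbb E_tX_t-\frac{\Delta^\dagger+\overline\Delta_t}{32}\Big]-\frac1\gamma\log\frac1{\delta'},$$

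$$\sum_t\widehat u_t\ge\sum_t\Big[\mathbb E_t\widehat u_t-\frac{\Delta^\dagger+\overline\Delta_t}{32}\Big]-256M\log\frac1{\delta'}.$$

Add the first inequality to twice the second and apply (d). Since $1/\gamma\lesssim m$,

$$\frac2\gamma\sum_tG_t(\pi^\dagger)\ge\sum_t\Big[P^\star(F_t)-6\Delta^\dagger-\frac14\overline\Delta_t\Big]-O\Big(m\log\frac1{\delta'}\Big).$$

The terms $P^\star(F_t)$ cancel against those in (19), leaving

$$\sum_t\overline\Delta_t\lesssim T\Delta^\dagger+\frac{m\log N}{\log(em)}+m\log\frac1{\delta'}.\tag{20}$$

*Selection.* Apply both tails of Lemma D.3 to $\gamma\widehat\ell_t(\pi)$, with a union bound over $\Pi$. By (a) and (16), with probability at least $1-2\delta'$, every candidate satisfies

$$\Big|\frac1{\gamma T}\sum_t\chi(\gamma\widehat\ell_t(\pi))-\Delta(\pi)\Big|\le\frac{\Delta(\pi)}2+\frac8T\sum_t\overline\Delta_t+\frac{\log(N/\delta')}{\gamma T}.$$

Comparing $\widehat\pi$ with $\pi^\dagger$ and substituting (20) proves (7). The term $m\log5$ is absorbed because $m\le N$ implies $\log N\gtrsim\log(em)$.

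Finally, if $P\le e^bP^\star$ pointwise, then

$$D_{\rm H}^2(P,P^\star)\le\mathrm{KL}(P\|P^\star)\lesssim(1+b)D_{\rm H}^2(P,P^\star);$$

see [SV16, Theorem 9] or [LWZ26, Appendix D]. Taking $b=B_\infty$ gives (8). ∎

## Appendix C. Offline learning

The argument in Appendix B.3 uses only three properties of the truncated risks: $L_j\le L$, (3) and (5). Offline, both tails of Lemma D.3 give (5) whenever

$$\mathbb E_{P^\star}\widehat v=L_j\qquad\text{and}\qquad\mathbb E_{P^\star}\widehat v^2\le McL_j,\tag{21}$$

exactly as at the end of Appendix B.2. Here $M$ and $c$ are as in Algorithm 1.

*Proof of Theorem 4.1.* Finiteness of $L$ gives $P^\pi\ll P^\star$, so $\mathbb E_{P^\star}\widehat v=L_j$. Also $0\le\widehat v\le e^jc\le Mc$. This proves (21), and Lemma 3.1 supplies the other two properties. ∎

*Proof of Theorem 4.2.* Put $x=P^\pi(\tau)/P^\star(\tau)$, so that $y=\min\{x,e^j\}$, $\mathbb E_{P^\star}x=1$ and $L=\mathbb E_{P^\star}\phi(x)$. We replace $L_j$ by

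$$L_j'=\mathbb E_{P^\star}\phi_j(x),\qquad\phi_j(x)=\phi(y)+j(x-y).$$

Then $\mathbb E_{P^\star}\widehat v=L_j'$. The function $\phi_j$ continues the convex function $\phi$ along its tangent at $e^j$, so $L_j'\le L$.

For $e^j<x\le e^{B_\infty}$, we have $\phi_j(x)\ge(j-1)x+1$ and $\phi(x)\le(B_\infty-1)x+1$. Hence $L\le\kappa L_j'$, with $\kappa$ as in Appendix B.1. Inequality (13) now gives (3) for $L_j'$.

Lastly, $\phi(y)\le je^j$ and $(y-1)^2\le4e^j(\sqrt y-1)^2\le4e^j\phi(y)$. Therefore

$$\widehat v^2\le2\phi(y)^2+2j^2(y-1)^2\le10j^2e^j\phi(y)\le Mc\,\phi_j(x).$$

This proves (21) for $L_j'$. ∎

## Appendix D. Auxiliary lemmas

**Lemma D.1 (Ratio crossings).** Let $P,Q$ be trajectory laws, let $R\ge4$, and let $F=\{\exists h\le H+1:P(\xi_h)>RQ(\xi_h)\}$. Then $RQ(F)\le P(F)\le4D_{\rm H}^2(P,Q)$.

*Proof.* Partitioning $F$ by its first crossing prefix gives $RQ(F)\le P(F)$. By Cauchy–Schwarz, $D_{\rm H}^2(P,Q)\ge(\sqrt{P(F)}-\sqrt{Q(F)})^2\ge P(F)/4$. ∎

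**Lemma D.2 (Energy inequality).** Let $Z_h\ge0$ be a function of $\xi_h$, and suppose $\mathbb E[\sum_{i\ge h}Z_i\mid\xi_h]\le M$ for all $h$. Then $Z=\sum_hZ_h$ satisfies $\mathbb EZ^2\le2M\,\mathbb EZ$.

*Proof.* Use $Z^2\le2\sum_hZ_h\sum_{i\ge h}Z_i$, and condition the $h$-th term on $\xi_h$. ∎

**Lemma D.3 (Catoni's inequality).** For all real $x$, $e^{\chi(x)}\le1+x+x^2/2$. Let $X_1,\dots,X_n$ be adapted, with finite conditional second moments. For each choice of sign, with probability at least $1-\delta$,

$$\pm\sum_t\big(\chi(X_t)-\mathbb E_tX_t\big)\le\frac12\sum_t\mathbb E_tX_t^2+\log\frac1\delta.$$

*Proof.* The first claim is an equality for $x\ge0$. For $x<0$, it follows from $(1-x+x^2/2)(1+x+x^2/2)=1+x^4/4$. Since $\chi$ is odd,

$$\mathbb E_te^{\pm\chi(X_t)}\le\exp\big(\pm\mathbb E_tX_t+\tfrac12\mathbb E_tX_t^2\big).$$

Apply Markov's inequality to the resulting exponential supermartingale. ∎

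**Lemma D.4 (Exponential weights).** Let $w_1$ be uniform on $\Pi$ and $w_{t+1}(\pi)\propto w_t(\pi)e^{G_t(\pi)}$, with $G_t$ adapted. Suppose $\sum_\pi w_t(\pi)\mathbb E_te^{G_t(\pi)}\le1+\nu_t$, where $\nu_t$ is determined before round $t$. Then, with probability at least $1-\delta$, every candidate satisfies

$$\sum_{t\le n}G_t(\pi)\le\sum_{t\le n}\nu_t+\log\frac N\delta.$$

*Proof.* Let $W_t=N^{-1}\sum_\pi\exp\sum_{i\le t}(G_i(\pi)-\nu_i)$. Then $W_0=1$ and $\mathbb E_tW_t\le(1+\nu_t)e^{-\nu_t}W_{t-1}\le W_{t-1}$. By Markov's inequality, $W_n\le1/\delta$ with probability at least $1-\delta$. On this event, each exponential in the sum is at most $N/\delta$. ∎
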